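\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title{A polynomial a priori diameter bound\\
for stable neutral and positively charged clusters\\
on the Born--Oppenheimer surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic optimization of a cluster starts from a box known to contain the optimum. For $N$ Lennard--Jones atoms, Kuznetsov and Sahinidis give a box of side linear in $N$, which Lecomte has refined. We prove a bound of this kind for the energy that the Lennard--Jones potential imitates: the ground-state energy of the nonrelativistic many-electron Schr\"odinger operator with clamped nuclei. Consider a neutral or positively charged system of $N\ge2$ nuclei, each of charge at least one, with total nuclear charge $Z$. We show that every local minimum of the energy has diameter at most $CN\max\{1,I^{-1/2}\}\log Z$, where $I$ is its vertical ionization energy and $C$ is an absolute constant. We also show that $I\ge c/N^2$, whatever the charges and positions of the nuclei. The diameter is therefore always at most $CN^2\log Z$, and it is at most a constant times $N\log Z$ on any family with ionization energies bounded below. Nothing is assumed about degeneracy, spectral gaps or the charges of fragments. For neutral systems with integer nuclear charges, the global minimum is then located to energy accuracy $\varepsilon$ by a grid of $(Z/\varepsilon)^{O(N)}$ geometries. The constants are effective but are not computed, and we do not reach the order $N^{1/3}$ expected for global minima.
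\end{abstract}

\section{Introduction}\label{sec:intro}

The cluster problem asks for the positions of $N$ atoms in $\R^3$ that minimize their energy. The domain is unbounded, so a certificate of optimality needs an a priori bound on the diameter of a minimizer. For the Lennard--Jones (LJ) energy, Kuznetsov and Sahinidis \cite{ks} obtain one by slicing the cluster into layers. Lecomte \cite{lecomte} tightens their bound and shows that it has the form $N-\Theta(\sqrt N)$. Both rest on the fact that a minimizer has no empty layer: all pairs across such a layer attract, so narrowing it lowers the energy.

The LJ energy is a substitute for the Born--Oppenheimer (BO) energy, the lowest eigenvalue of the electronic Schr\"odinger operator as a function of the nuclear positions. There the empty-layer argument fails as it stands. The two sides of a layer may repel through their charges or multipoles, a layer without nuclei may contain electrons, and the electronic ground state may be degenerate. Global minimizers of neutral systems exist \cite{lt,ms}, but we know of no explicit upper bound on their size as the number of atoms grows.

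We prove such a bound, and it holds for all local minima. Let $N\ge2$ nuclei have charges at least one and total charge $Z$, and let there be $n$ electrons, $1\le n\le Z$. If $R$ is a local minimum of the BO energy and $I$ is the energy needed to remove one electron at fixed $R$, then
\begin{equation}\label{eq:intro}
\diam R\;\le\;C\,N\max\{1,I^{-1/2}\}\log Z\;\le\;C'N^2\log Z
\end{equation}
with absolute constants $C,C'$ (Theorem~\ref{thm:main}). For a fixed list of elements and ionization energies bounded below, this is the linear order of \cite{ks} up to a logarithm. The main limitation is that the second bound, which needs no information on $I$, is larger by a factor $N$.

The proof has three parts. First, inserting one electron into the largest empty ball about a point bounds the electrostatic potential there, with constants independent of $N$ and $Z$ (Section~\ref{sec:screen}). This gives $I\ge c/N^2$ and an explicit region that electrons enter only by tunnelling. Second, a cluster violating \eqref{eq:intro} has a thick spherical layer inside that region. Third, we translate everything enclosed by the layer (Section~\ref{sec:layer}). The Coulomb energy is exactly harmonic in the translation, so only the exponentially few electrons in the layer can contribute positively to the trace of the Hessian. Electronic relaxation contributes negatively, and is only polynomially small. No multipole expansion or compactness argument is used, which is what keeps the dependence on $N$ polynomial. Section~\ref{sec:grid} draws the consequence for global optimization.

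\section{State of the art}\label{sec:soa}

For LJ clusters, the limits of layer relaxations are studied in \cite{lecomte2}, and certificates of optimality have reached $N=7$ \cite{li,shen}. Minimizers are expected to have diameter of order $N^{1/3}$; see \cite[Section 1.4]{bl}.

For the BO energy, stability of matter bounds the size of a low-energy state from \emph{below} by a multiple of $N^{1/3}$ when the nuclear charges are bounded \cite{lieb}. In the other direction, Lieb and Thirring \cite{lt} proved that two neutral fragments attract on average over their orientations. Together with \cite{ms}, this gives the existence of a global minimizer for neutral systems; see \cite[Theorem 1.1]{al}. Anapolitanos and Lewin \cite{al} expand the energy of two rigid fragments at large separation and study its critical points at infinity, under assumptions on their multipoles and ground states. These results concern fixed fragments and give no rate in $N$.

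Dependence on the nuclear charges is the subject of the ionization conjecture \cite{solovej16}. Solovej \cite{solovej} proved it for Hartree--Fock atoms by means of screening estimates of Sommerfeld type, and Lemma~\ref{lem:screen} below is a one-sided estimate of that type. For the Schr\"odinger operator, the preprint \cite{openai} bounds the excess charge of molecules, and bounds the ionization energy and radius of neutral atoms above and below by constants. We therefore claim no novelty for Proposition~\ref{prop:ion} in the case of a single neutral atom.

Several of our tools are classical. A trial function scaled by a nearest-neighbour distance appears in Dyson's work on hard spheres \cite{dyson}. The tunnelling estimate follows Agmon \cite{agmon} and M.\ and T.\ Hoffmann-Ostenhof \cite{ho}. Moving electrons with the nuclei by a diffeomorphism is Hunziker's device \cite{hunziker}. The trace argument is Earnshaw's; it was used for LJ clusters in \cite{sabs} and for Casimir forces between macroscopic bodies in \cite{rke}.

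\section{The Born--Oppenheimer energy}\label{sec:bo}

The nuclei have distinct positions $R=(R_1,\dots,R_N)$ and real charges $z_a\ge1$, so $Z=\sum_az_a\ge N\ge2$. Put
\[
V(y)=\sum_a\frac{z_a}{|y-R_a|},\quad
U=\sum_{a<b}\frac{z_az_b}{|R_a-R_b|},\quad
h(y)=\sum_a\frac1{|y-R_a|},\quad
d(y)=\min_a|y-R_a|.
\]
The Hamiltonian of $n$ electrons is
\[
H_n(R)=\sum_{i=1}^n\bigl(-\Delta_i-V(x_i)\bigr)+\sum_{i<j}\frac1{|x_i-x_j|}+U .
\]
Its form domain $\Q_n$ consists of the antisymmetric $H^1$ functions of $n$ positions and spins; sums over spins are understood in all integrals. The BO energy $E_n(R)$ is the bottom of the spectrum, and $E_0=U$. We call $R$ \emph{stable} if it is a local minimum of $E_n$, not necessarily strict. Throughout, $1\le n\le Z$ and
\[
I=E_{n-1}(R)-E_n(R),\qquad \kappa=\min\{1,\sqrt I\}.
\]
The letters $C,c$ denote positive absolute constants, which may change from line to line unless they carry an index.

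We use two standard facts: $E_n\le E_{n-1}\le\dots\le E_0$, and $E_n$ is an eigenvalue when $n<Z+1$. These are the HVZ and Zhislin theorems \cite{zhislin}; see \cite[Section 1.1]{al}. Fix any normalized ground state $\Psi$. For an $H^1$ function $\Phi$, antisymmetric or not, write $q[\Phi]=\langle\Phi,(H_n-E_n)\Phi\rangle$ in the sense of forms. Testing the eigenvalue equation with $f^2\Psi$ gives
\begin{equation}\label{eq:ims}
q[f\Psi]=\int|\nabla f|^2|\Psi|^2
\end{equation}
for every bounded real Lipschitz function $f$ on $\R^{3n}$.

Since $V$ is a convex combination of the potentials $Z/|y-R_a|$, the hydrogen bound gives $-\frac12\Delta-V\ge-\frac12Z^2$. With $E_n\le U$ this implies $\|\nabla\Psi\|^2\le nZ^2$, and so
\begin{equation}\label{eq:kin}
\|\nabla_i\Psi\|\le Z\quad(1\le i\le n),\qquad E_n\ge U-Z^3 .
\end{equation}

\section{The screening bound}\label{sec:screen}

In this section $R$ is arbitrary. Let $\Phi\in\Q_{n-1}$ be normalized, let $\rho$ be its electron density, of mass $n-1$, and let $\mathbb E$ denote the average over $X=(x_1,\dots,x_{n-1})$ with weight $|\Phi|^2$. Set
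\[
\eta=\langle\Phi,H_{n-1}\Phi\rangle-E_n,\qquad
u(y)=V(y)-\int\frac{\rho(x)}{|x-y|}\,dx .
\]
The infimum of $\eta$ over $\Phi$ is $I\ge0$. (If $n=1$, then $\rho=0$ and $\eta=I$.) Since $\sqrt\rho\in H^1$, we have $\rho\in L^1\cap L^3$. Hence $u$ tends to zero at infinity, and it is continuous and subharmonic away from the nuclei.

\begin{lemma}[Insertion]\label{lem:insert}
Let $0<s\le d(y)$ and $b(X,y)=\min\{s,\min_i|x_i-y|\}$. Then
\[
u(y)\le\eta+C_0\,\mathbb E\,b(X,y)^{-2}.
\]
\end{lemma}

\begin{proof}
By Hardy's inequality both sides are continuous in $\Phi\in H^1$, and the functions vanishing whenever some $x_i$ is near $y$ are dense in $\Q_{n-1}$. We may thus assume that $b$ is bounded below on the support of $\Phi$.

Fix a smooth real radial function $f$, supported in the open unit ball, with $\int f^2=1$. For $f_b(x)=b^{-3/2}f((x-y)/b)$, scaling gives
\[
\int f_b^2=1,\qquad \int f_b\,\partial_bf_b=0,\qquad
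\int\bigl(|\nabla f_b|^2+|\partial_bf_b|^2\bigr)=C_0b^{-2}.
\]
Let $\Xi(X,x)=\Phi(X)f_{b(X,y)}(x)$, the new electron having a fixed spin. Since $|\nabla_Xb|\le1$,
\[
\|\Xi\|=1,\qquad \|\nabla\Xi\|^2\le\|\nabla\Phi\|^2+C_0\,\mathbb E\,b^{-2}.
\]
The open ball $B(y,b)$ contains no other charge. By Newton's theorem, the mean potential energy of the new electron is therefore $-u(y)$.

On the support of $\Xi$ the new electron is strictly closer to $y$ than every other electron. The $n$ terms in the antisymmetrization of $\Xi$ thus have disjoint supports, and their normalized sum is an element of $\Q_n$ with the same energy as $\Xi$. Hence $E_n\le\langle\Phi,H_{n-1}\Phi\rangle+C_0\,\mathbb E\,b^{-2}-u(y)$.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Away from the nuclei, $u\le\eta+C(d^{-2}+d^{-4})$. Moreover, there is $C_1\ge1$ such that
\begin{equation}\label{eq:screen}
u(y)\le\bigl(\eta+C_1r^{-2}\bigr)\,r\,h(y)\qquad\text{whenever } d(y)\ge r\ge1 .
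\end{equation}
\end{lemma}

\begin{proof}
Put $v=u-\eta$.

(i) \emph{A local inequality.} Suppose that $v(y)\ge0$ and $d(y)>4s$. Let $S$ be the maximum of $v$ on $\overline B(y,4s)$, and let $m=\int_{B(y,2s)}\rho$. The mean of $v$ over $\partial B(y,4s)$ exceeds $v(y)$ by
\[
\int_{B(y,4s)}\Bigl(\frac1{|x-y|}-\frac1{4s}\Bigr)\rho(x)\,dx\;\ge\;\frac m{4s},
\]
so $m\le4sS$.

Let $X$ have $k$ electrons in $B(y,2s)$. For $t\le s$, the fraction of points $y'\in B(y,s)$ with $b(X,y')<t$ is at most $\min\{1,k(t/s)^3\}$. The mean of $b(X,y')^{-2}$ over this ball is therefore at most
\[
s^{-2}+\int_0^s2t^{-3}\min\{1,k(t/s)^3\}\,dt\;\le\;s^{-2}\bigl(1+3k^{2/3}\bigr).
\]
Average Lemma~\ref{lem:insert} over $y'\in B(y,s)$. Subharmonicity and $\mathbb E\,k^{2/3}\le m^{2/3}$ give
\begin{equation}\label{eq:local}
v(y)\le C_0s^{-2}\bigl(1+3(4sS)^{2/3}\bigr).
\end{equation}

(ii) \emph{Removing $S$.} We argue as for Keller--Osserman bounds. Let $v(y_0)>0$, $d_0=d(y_0)/2$ and $g(y)=d_0-|y-y_0|$. Choose $y$ maximizing $g^4v$ on $\overline B(y_0,d_0)$, and put $s=g(y)/8>0$. On $\overline B(y,4s)$ we have $g\ge g(y)/2$, so $S\le16v(y)$. Then \eqref{eq:local} reads $v(y)\le Cs^{-2}+Cs^{-4/3}v(y)^{2/3}$, whence $v(y)\le C(s^{-2}+s^{-4})$. It follows that
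\[
d_0^4\,v(y_0)\le g(y)^4v(y)\le C(d_0^2+1),
\]
which is the first assertion.

(iii) \emph{Comparison.} On $\{d=r\}$ we now have $u\le\eta+C_1r^{-2}$ and $rh\ge1$. In $\{d>r\}$ the function $u$ is subharmonic and $h$ is harmonic, and both vanish at infinity. The maximum principle gives \eqref{eq:screen}.
\end{proof}

\begin{proposition}[Ionization energy]\label{prop:ion}
For all nuclear positions and all $1\le n\le Z$, we have $I\ge1/(4C_1N^2)$.
\end{proposition}

\begin{proof}
Average \eqref{eq:screen} over a sphere of large radius $t$ enclosing the nuclei. The mean of $h$ is $N/t$, and the mean of $u$ is at least $(Z-n+1)/t\ge1/t$. Hence $1\le Nr\eta+C_1N/r$. Take $r=2C_1N$, and then the infimum over $\Phi$.
\end{proof}

\begin{remark}
So far this section has used only $z_a>0$ and $n\le Z$. In that generality the order $N^{-2}$ is optimal: for one electron and $N$ nuclei of charge $1/N$ receding from one another, $I\to1/(4N^2)$.
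\end{remark}

Define the forbidden region and the depth of a point in it by
\[
\Omega=\{y: h(y)<c_1\kappa\},\qquad c_1=\frac1{4\sqrt{C_1}},\qquad
w(y)=\dist(y,\R^3\setminus\Omega).
\]

\begin{lemma}[Tunnelling]\label{lem:tunnel}
For $T\ge2/\kappa$ and each $i$,
\[
\int_{\{w(x_i)\ge T\}}\bigl(|\Psi|^2+|\nabla_i\Psi|^2\bigr)\le Ce^{-\kappa T}.
\]
\end{lemma}

\begin{proof}
Take $r=\sqrt{C_1}/\kappa\ge1$. If $y\in\Omega$, then $rh(y)<1/4$, and in particular $d(y)>r$. Since $\eta\ge I\ge\kappa^2$, inequality \eqref{eq:screen} gives $u(y)\le(\eta+\kappa^2)/4\le\eta/2$. Therefore
\begin{equation}\label{eq:barrier}
\eta-u(y)\ge\kappa^2/2\qquad\text{for all $y\in\Omega$ and all normalized $\Phi\in\Q_{n-1}$.}
\end{equation}

Let $f=e^{\kappa\min\{w(x_i),T\}/2}-1$, which vanishes unless $x_i\in\Omega$. For almost every position and spin of electron $i$, the function $\Psi$ of the remaining variables lies in $\Q_{n-1}$. Apply \eqref{eq:barrier} to its normalization, with $y=x_i$, and integrate. Together with \eqref{eq:ims} this gives
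\[
\|\nabla_i(f\Psi)\|^2+\frac{\kappa^2}2\|f\Psi\|^2\le q[f\Psi]=\int|\nabla f|^2|\Psi|^2 .
\]
Now $|\nabla f|^2\le\frac14\kappa^2(f+1)^2\le\frac38\kappa^2f^2+\frac34\kappa^2$. Hence $\|f\Psi\|^2\le6$ and $\|\nabla_i(f\Psi)\|^2\le\frac34$, and consequently $\|f\nabla_i\Psi\|\le C$. Finally, $f\ge\frac12e^{\kappa T/2}$ where $w(x_i)\ge T$.
\end{proof}

\section{An empty layer and the instability lemma}\label{sec:layer}

Put
\[
L=\diam R=\max_{a,b}|R_a-R_b|,\qquad D=\frac L{3200N},\qquad
\lambda=\kappa D,\qquad \delta=e^{-\lambda}.
\]
We shall show that $\lambda\le C\log Z$ for stable $R$. In the next three lemmas we assume
\begin{equation}\label{eq:large}
\lambda\ge C_2\log Z
\end{equation}
with $C_2$ a sufficiently large absolute constant. Then $L\ge D\ge\lambda\ge2$, and $Z\delta\le2^{1-C_2}$ is as small as we wish.

\begin{lemma}[An empty layer]\label{lem:layer}
There are a nuclear position $O$, a point $P$ with $L/2\le|P-O|\le3L$, and a radius $\sigma\in[L/100,L/50]$ with the following properties, where $\ell(y)=\bigl||y-O|-\sigma\bigr|$ and $\Lambda=\{\ell\le3D\}$.
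\begin{enumerate}
\item[(a)] Every nucleus satisfies $\ell(R_a)\ge8D$.
\item[(b)] $\sum_i\int_{\{x_i\in\Lambda\}}(|\Psi|^2+|\nabla_i\Psi|^2)\le CZ\delta$.
\item[(c)] The set $\mathcal A$ of configurations with $|x_1-P|\le L/100$ and no electron in $\Lambda$ satisfies $\int_{\mathcal A}|\Psi|^2\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $d\ge L$ we have $h\le N/L<1/D<c_1\kappa$. Hence $w\ge D$ on $\{d\ge2L\}$, and by Lemma~\ref{lem:tunnel} the first electron lies in $\{d<2L\}$ with probability at least $1/2$. This set is within distance $3L$ of every nucleus, so it is covered by a bounded number of balls of radius $L/100$ centred in it. One of them, with centre $P$, contains $x_1$ with probability at least $c$. Of two nuclei at distance $L$, one is at distance at least $L/2$ from $P$. Call its position $O$.

Let $t_a=|R_a-O|$, and let $\Sigma$ be the set of $\sigma\in[L/100,L/50]$ with $|\sigma-t_a|\ge8D$ for all $a$. The interval has length $32ND$, so $|\Sigma|\ge16ND$. Also
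\[
\int_\Sigma\sum_a\frac{d\sigma}{|\sigma-t_a|}\le2N\int_{8D}^{8D+32ND}\frac{dt}t=2N\log(1+4N).
\]
Choose $\sigma\in\Sigma$ with $\sum_a|\sigma-t_a|^{-1}\le\log(1+4N)/(8D)$. Then (a) holds. If $\ell(y)\le4D$, then $|y-R_a|\ge|\sigma-t_a|/2$ for all $a$, and \eqref{eq:large} gives
\[
h(y)\le\frac{\log(1+4N)}{4D}<c_1\kappa .
\]
Thus $w\ge D$ on $\Lambda$, and Lemma~\ref{lem:tunnel} gives (b). Part (c) follows from (b) and the choice of $P$, because $Z\delta$ is small.
\end{proof}

We next consider the force across the layer. Index all particles, nuclei and electrons, by Greek letters, with positions $y_\alpha$ and charges $e_\alpha$; then $\sum_\alpha|e_\alpha|\le2Z$. Call a particle \emph{inner} if $|y_\alpha-O|<\sigma$ and \emph{outer} otherwise. Put
\[
\nu=\frac{P-O}{|P-O|},\qquad G_k(x)=(\nu\cdot\nabla)^k\frac1{|x|},\qquad \partial_j=\nu\cdot\nabla_j .
\]
On the open set where all electrons have $\ell(x_i)>D$, define
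\begin{equation}\label{eq:force}
F=\sum_{\alpha\text{ inner}}\ \sum_{\beta\text{ outer}}e_\alpha e_\beta\,G_1(y_\alpha-y_\beta).
\end{equation}
All distances in \eqref{eq:force} exceed $2D$. So $F$ is smooth there and symmetric in the electrons, and $F$ and each of its partial derivatives of order at most three are bounded by $CZ^2$.

Let $\zeta$ be $0$ where $\ell\le2D$, $1$ where $\ell\ge3D$, and linear in $\ell$ in between. Set $\omega=\prod_i\zeta(x_i)$ and $\psi=\omega\Psi$. Then $\|\psi\|\le1$, and $\|\partial_j\psi\|\le2Z$ by \eqref{eq:kin}. Products with $\omega$ or $\psi$ are extended by zero.

The mean of the force may vanish. The next lemma uses the uncertainty principle to show that its mean square cannot be very small.

\begin{lemma}[Size of the force]\label{lem:force}
$\|F\psi\|\ge cZ^{-11}L^{-16}$.
\end{lemma}

\begin{proof}
Consider a configuration in $\mathcal A$. The first electron is outer. If $y$ is the position of an inner particle, then $x=y-x_1$ differs from $O-P$ by at most $3L/100$. Hence $|x|\le4L$, and the angle $\theta$ between $x$ and $\nu$ has $\cos^2\theta\ge0.99$. Consequently
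\[
G_2(x)=\frac{3\cos^2\theta-1}{|x|^3}\ge cL^{-3},\qquad
|G_3(x)|=\frac{3|\cos\theta|\,(5\cos^2\theta-3)}{|x|^4}\ge cL^{-4}.
\]
We have $\partial_1F=\sum_{\alpha\text{ inner}}e_\alpha G_2(y_\alpha-x_1)$. If no electron is inner, all terms are positive and the nucleus at $O$ is among them, so $\partial_1F\ge cL^{-3}$. If electron $j$ is inner, then $|\partial_j\partial_1F|=|G_3(x_j-x_1)|\ge cL^{-4}$. Since $\psi=\Psi$ on $\mathcal A$, Lemma~\ref{lem:layer}(c) gives
\begin{equation}\label{eq:nondeg}
\|(\partial_1F)\psi\|^2+\sum_{j=2}^n\|(\partial_j\partial_1F)\psi\|^2\ge cL^{-8}.
\end{equation}

For $g=F$ or $g=\partial_1F$, and any $j$, integration by parts gives
\[
\|(\partial_jg)\psi\|^2
=-\int g\Bigl((\partial_j^2g)|\psi|^2+2(\partial_jg)\re\bigl(\overline\psi\,\partial_j\psi\bigr)\Bigr)
\le CZ^3\|g\psi\| .
\]
Using also $\|(\partial_1F)\psi\|\le CZ^2$, we bound the left side of \eqref{eq:nondeg} by
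\[
CZ^4\|(\partial_1F)\psi\|\le CZ^{11/2}\|F\psi\|^{1/2}. \qedhere
\]
\end{proof}

Stability enters only in the following lemma.

\begin{lemma}[Instability]\label{lem:earnshaw}
If $R$ is stable, then $\|F\psi\|^4\le CZ^6\delta$.
\end{lemma}

\begin{proof}
(i) \emph{Translating the inner part.} Choose a smooth function $\chi$ equal to $1$ for $|y-O|\le\sigma-D$ and to $0$ for $|y-O|\ge\sigma+D$, with $|\nabla\chi|\le1$ and $|\nabla^2\chi|\le C$. For $t\in\R^3$ with $|t|<1/2$, the map $T_t(y)=y+\chi(y)t$ is a diffeomorphism of $\R^3$ with Jacobian $J_t=1+t\cdot\nabla\chi$. The formula
\[
\Phi_t(T_tx_1,\dots,T_tx_n)=\Phi(x_1,\dots,x_n)\prod_iJ_t(x_i)^{-1/2}
\]
defines an $L^2$-isometry of $\Q_n$. Put $q_t[\Phi]=\langle\Phi_t,(H_n(T_tR)-E_n(R))\Phi_t\rangle$. Then $q_0=q$, and stability implies that $q_t\ge0$ on $\Q_n$ for all small $t$.

Let $A_t$ be the inverse transpose of the Jacobian matrix of $T_t$. A change of variables gives
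\begin{gather*}
q_t[\Phi]=\sum_i\Bigl\|A_t(x_i)\Bigl(\nabla_i\Phi-\tfrac12\Phi\,\nabla\log J_t(x_i)\Bigr)\Bigr\|^2
+\int\bigl(W_t-E_n(R)\bigr)|\Phi|^2,\\
W_t=\sum_{\alpha<\beta}\frac{e_\alpha e_\beta}{|y_\alpha-y_\beta+(\chi(y_\alpha)-\chi(y_\beta))\,t|}.
\end{gather*}
Since $\chi$ is $1$-Lipschitz, each $t$-derivative of a term of $W_t$ is bounded by a multiple of $|y_\alpha-y_\beta|^{-1}$. By Hardy's inequality, $q_t$ is a smooth family of bounded forms on $H^1$. Complete $\nu_1=\nu$ to an orthonormal basis $\nu_1,\nu_2,\nu_3$, and let $q_k'$ and $q_k''$ be the first two derivatives of $\tau\mapsto q_{\tau\nu_k}$ at $\tau=0$.

(ii) \emph{The trace is exponentially small.} Each term of $W_t$ is a harmonic function of $t$ for $|t|<1/2$, so $W_t$ contributes nothing to $\sum_kq_k''$. The coefficients of the $i$th kinetic term are independent of $t$ unless $\ell(x_i)\le D$, and their first two $t$-derivatives are bounded by $C$. Lemma~\ref{lem:layer}(b) therefore gives
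\begin{equation}\label{eq:trace}
\sum_{k=1}^3q_k''[\Psi]\le CZ\delta .
\end{equation}

(iii) \emph{The second-order condition.} For $\Phi\in\Q_n$, the function $\tau\mapsto q_{\tau\nu_k}[\Psi+\tau\Phi]$ is nonnegative near $0$ and vanishes at $0$. Its coefficient of $\tau^2$ is thus nonnegative:
\[
q[\Phi]+2\re q_k'(\Phi,\Psi)+\tfrac12q_k''[\Psi]\ge0 .
\]
Taking $\Phi=0$ shows that every term in \eqref{eq:trace} is nonnegative, so $q_1''[\Psi]\le CZ\delta$. Replacing $\Phi$ by its real multiples and taking the discriminant, we obtain
\begin{equation}\label{eq:disc}
\bigl(\re q_1'(\Phi,\Psi)\bigr)^2\le CZ\delta\;q[\Phi].
\end{equation}

(iv) \emph{The trial function.} Take $\Phi=\omega^2F\Psi$. It lies in $\Q_n$ because $\omega^2F$ is symmetric, bounded and Lipschitz. It vanishes whenever some electron has $\ell(x_i)<2D$, so the kinetic terms do not contribute to $q_1'(\Phi,\Psi)$. On its support, the derivative of $W_{\tau\nu}$ at $\tau=0$ is $F$. Hence $q_1'(\Phi,\Psi)=\|F\psi\|^2$. By \eqref{eq:ims},
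\[
q[\Phi]=\int\sum_i|\nabla_i(\omega^2F)|^2|\Psi|^2\le CZ^5 .
\]
Inserting these two relations into \eqref{eq:disc} proves the lemma.
\end{proof}

Lemmas~\ref{lem:force} and~\ref{lem:earnshaw} conflict when the layer is thick, and this bounds the diameter.

\begin{theorem}[Diameter bound]\label{thm:main}
There are absolute constants $C,C'$ with the following property. Let $N\ge2$ nuclei have charges $z_a\ge1$ with sum $Z$, and let $1\le n\le Z$. If $R$ is a local minimum of $E_n$ and $I=E_{n-1}(R)-E_n(R)$, then
\[
\diam R\;\le\;C\,N\max\{1,I^{-1/2}\}\log Z\;\le\;C'N^2\log Z .
\]
\end{theorem}

\begin{proof}
We have $L=3200N\lambda/\kappa$, and $1/\kappa=\max\{1,I^{-1/2}\}\le CN$ by Proposition~\ref{prop:ion}. It therefore suffices to show that $\lambda\le C\log Z$, and we may assume \eqref{eq:large}. Lemmas~\ref{lem:force} and~\ref{lem:earnshaw} then give
\[
cZ^{-44}L^{-64}\le\|F\psi\|^4\le CZ^6e^{-\lambda}.
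\]
Since $L\le CZ^2\lambda$, it follows that $e^\lambda\le CZ^{178}\lambda^{64}$, and hence that $e^{\lambda/2}\le CZ^{178}$. As $Z\ge2$, this is the required bound.
\end{proof}

\section{A finite search set}\label{sec:grid}

With a box available, global optimization of the BO energy reduces to finitely many evaluations at fixed geometries.

\begin{corollary}[Grid reduction]\label{cor:grid}
Let the $z_a$ be positive integers, $n=Z$ and $0<\varepsilon\le1$. Let $\Gamma$ be the set of configurations of distinct nuclei on the grid $\frac{\varepsilon}{8Z^6}\mathbb Z^3$ with $R_1=0$ and $|R_a|\le C'N^2\log Z+1$ for all $a$. Then $|\Gamma|\le(CZ^9/\varepsilon)^{3N}$ and
\[
\min_{R\in\Gamma}E_n(R)-\varepsilon\;\le\;\min_RE_n(R)\;\le\;\min_{R\in\Gamma}E_n(R).
\]
\end{corollary}

\begin{proof}
The count follows from $N^2\log Z\le Z^3$. For neutral systems with integer charges, $E_n$ attains its infimum \cite{lt,ms}, \cite[Theorem 1.1]{al}. Let $R$ be a minimizer with $R_1=0$. The minimum is at most $0$, since $E_n\le U$ and $U$ can be made arbitrarily small. By \eqref{eq:kin}, the minimizer then has $U\le Z^3$, so its nuclei are at least $Z^{-3}$ apart.

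Round each nucleus to a nearest grid point. It moves by at most $\mu=\varepsilon/(8Z^6)$, and by Theorem~\ref{thm:main} the new configuration $R'$ lies in $\Gamma$. Each internuclear distance changes by at most $2\mu$ and keeps at least half its value, so $U$ changes by at most $4\mu Z^3U\le4\mu Z^6$. For the attraction we use
\[
\Bigl|\frac1{|x-R_a|}-\frac1{|x-R_a'|}\Bigr|\le\frac{\mu}{|x-R_a|\,|x-R_a'|}.
\]
By the Cauchy--Schwarz and Hardy inequalities and \eqref{eq:kin}, the total attraction in the state $\Psi$ changes by at most $4\mu Z^4$. Using $\Psi$ as a trial function at $R'$ gives $E_n(R')\le E_n(R)+\varepsilon$.
\end{proof}

\section{Scope and limitations}\label{sec:scope}

\begin{enumerate}
\item \emph{Magnitude.} Long chain molecules suggest that linear growth is the best possible bound for local minima. The first inequality of Theorem~\ref{thm:main} would then be sharp up to the logarithm, but we do not prove that such chains are stable. We do not expect the unconditional exponent $2$ to be sharp. A lower bound $I\ge cN^{-\gamma}$ at local minima would improve it to $1+\gamma/2$. The order $N^{1/3}$ for global minima is not obtained, and no LJ bound is improved here.

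\item \emph{Nuclear charges.} The charges enter only through $\log Z$. For diatomic molecules the theorem bounds every equilibrium bond length by $C\log Z$, whereas \cite{solovej16} predicts a constant.

\item \emph{What is used.} The proof applies to any one ground state. It does not require $E_n$ to be differentiable, the ground state to be simple or separated from excited states, or the two sides of the layer to be neutral. Stability is tested only against small rigid translations of the nuclei inside one ball. Negative ions are not covered.

\item \emph{Computation.} All constants can be traced through the proofs, but we have not evaluated them and they are far too large for a practical solver. Corollary~\ref{cor:grid} counts geometries and says nothing about the cost of evaluating the energy at one of them.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{agmon} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
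\bibitem{al} I.~Anapolitanos and M.~Lewin, Compactness of molecular reaction paths in quantum mechanics, \emph{Arch.\ Ration.\ Mech.\ Anal.}\ 236 (2020); arXiv:1809.06110.
\bibitem{bl} X.~Blanc and M.~Lewin, The crystallization conjecture: a review, \emph{EMS Surv.\ Math.\ Sci.}\ 2 (2015); arXiv:1504.01153.
\bibitem{dyson} F.~J.~Dyson, Ground-state energy of a hard-sphere gas, \emph{Phys.\ Rev.}\ 106 (1957), 20--26.
\bibitem{ho} M.~Hoffmann-Ostenhof and T.~Hoffmann-Ostenhof, ``Schr\"odinger inequalities'' and asymptotic behavior of the electron density of atoms and molecules, \emph{Phys.\ Rev.\ A} 16 (1977), 1782--1785.
\bibitem{hunziker} W.~Hunziker, Distortion analyticity and molecular resonance curves, \emph{Ann.\ Inst.\ H.\ Poincar\'e Phys.\ Th\'eor.}\ 45 (1986), 339--358.
\bibitem{ks} A.~Kuznetsov and N.~V.~Sahinidis, New bounds and formulations for the deterministic global optimization of Lennard--Jones clusters, \emph{J.\ Glob.\ Optim.}\ (2025).
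\bibitem{lecomte} G.~Lecomte, A certified refinement and asymptotic analysis of the Kuznetsov--Sahinidis diameter bound for Lennard--Jones clusters, arXiv:2607.09555.
\bibitem{lecomte2} G.~Lecomte, The certification limits of KS-type layer relaxations: a square-root ceiling and its breakdown, arXiv:2607.12134.
\bibitem{li} X.~Li, Exact global optimality and uniqueness of six- and seven-particle Lennard-Jones clusters via spectral Gram relaxations, arXiv:2611.37098.
\bibitem{lieb} E.~H.~Lieb, The stability of matter, \emph{Rev.\ Mod.\ Phys.}\ 48 (1976), 553--569.
\bibitem{lt} E.~H.~Lieb and W.~E.~Thirring, Universal nature of van der Waals forces for Coulomb systems, \emph{Phys.\ Rev.\ A} 34 (1986), 40--46.
\bibitem{ms} J.~D.~Morgan III and B.~Simon, Behavior of molecular potential energy curves for large nuclear separations, \emph{Int.\ J.\ Quantum Chem.}\ 17 (1980), 1143--1166.
\bibitem{openai} OpenAI, Uniform excess charge for Coulomb molecules and the outer radius of neutral atoms, preprint, September 2026, \texttt{github.com/openai/math}.
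\bibitem{rke} S.~J.~Rahi, M.~Kardar and T.~Emig, Constraints on stable equilibria with fluctuation-induced (Casimir) forces, \emph{Phys.\ Rev.\ Lett.}\ 105 (2010), 070404.
\bibitem{sabs} W.~Schachinger, B.~Addis, I.~M.~Bomze and F.~Schoen, New results for molecular formation under pairwise potential minimization, \emph{Comput.\ Optim.\ Appl.}\ 38 (2007), 329--349.
\bibitem{shen} L.~Shen, On the seven-particle clusters of Lennard-Jones and Thomson, arXiv:2611.09925.
\bibitem{solovej} J.~P.~Solovej, The ionization conjecture in Hartree--Fock theory, \emph{Ann.\ of Math.}\ 158 (2003), 509--576.
\bibitem{solovej16} J.~P.~Solovej, A new look at Thomas--Fermi theory, \emph{Mol.\ Phys.}\ 114 (2016); arXiv:1601.00497.
\bibitem{zhislin} G.~M.~Zhislin, A study of the spectrum of the Schr\"odinger operator for a system of several particles, \emph{Trudy Moskov.\ Mat.\ Obshch.}\ 9 (1960), 81--120.
\end{thebibliography}

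\end{document}
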